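# A Short Proof That Online Learning Approaches an Ornstein Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Dahl's theorem that online learning, started at a local minimum and rescaled, converges weakly to a multivariate Ornstein Uhlenbeck process. The proof consists of one elementary estimate at one stopping time, followed by Donsker's theorem for a random walk with iid steps.

## 1 Introduction

Online learning fits a parameterized function to a finite training set by repeatedly picking a random example and taking a small gradient step on its error. Dahl [1] showed that near a local minimum, the rescaled parameter path approaches an Ornstein Uhlenbeck (O-U) process as the step length goes to zero. His argument starts with a non-explosion lemma. It then modifies the chain outside a ball, applies a general diffusion approximation theorem from [2], and removes the modification.

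Limits of this kind are classical in stochastic approximation, see Kushner and Huang [3] and Bucklew, Kurtz and Sethares [4]. The textbook method [5] is to prove tightness and then identify the limit. Wang et al. [6] obtain error bounds in one dimension by Stein's method, assuming moment bounds on the iterates.

The most direct method we know, and the closest to ours, is to split the iterates into a linear part, a Taylor remainder and a martingale remainder. Keslin and Wu [7] use it for strongly convex objectives, allowing unbounded noise and a burn-in period. They control the remainders by separately established moment bounds for the iterates. Dahl assumes neither convexity nor a growth condition, so in his setting that route also needs a localization.

We avoid these preparatory steps by stopping when the accumulated *error of linearization* reaches $\epsilon$, rather than when the iterates become large. Until that time, the rescaled iterates stay within a constant of an explicit linear transform of a random walk. The two obvious bounds on the walk, its largest possible size and its variance, then supply both the localization and the moment bound. No non-explosion lemma, modified chain, Lyapunov or Gronwall recursion, maximal inequality or tightness proof for the iterates is needed. The only limit theorem we use concerns sums of iid vectors.

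The tools themselves are well known. Writing a process as a continuous image of its driving noise is standard, see [8, Chapter 11] and [9]. Following a process until the desired approximation first fails is familiar from the differential equation method [10, 11, 12], where the approximating path is deterministic. Our contribution is to combine the two so that a single estimate suffices.

## 2 Definitions

We keep the setting of [1]. The training data are $(x_i,y_i)$ for $i=1,\dots,N$, and for $w\in\mathbf R^n$,

$$Err(i,w)=\tfrac12\big(f(w,x_i)-y_i\big)^2+\lambda w^Tw,\qquad Err(w)=\frac1N\sum_{i=1}^N Err(i,w).$$

Here $\lambda\ge0$, and $f$ is of class $C^3$ in $w$. Let $I_0,I_1,\dots$ be independent and uniform on $\{1,\dots,N\}$, and put $\phi^k(w)=\nabla Err(I_k,w)$. Online learning with step length $\alpha\in(0,1]$ is the recursion

$$w_0=0,\qquad w_{k+1}=w_k-\alpha\phi^k(w_k).$$

We assume that $\nabla Err(0)=0$, so the iid vectors $\phi^k(0)$ have mean zero. Let $\Sigma$ be their covariance matrix, and let $H$ be the Hessian of $Err$ at $0$. In [1], the origin is a local minimum and $H$ and $\Sigma$ are positive definite. We will not need these further assumptions.

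We write $|\cdot|$ for the Euclidean norm and its operator norm. The error made by linearizing one gradient is

$$\rho^k(w)=\phi^k(w)-\phi^k(0)-Hw.$$

This is one of $N$ fixed $C^2$ functions that vanish at $0$, and its mean is $\nabla Err(w)-Hw$. By Taylor's formula, for every $R$ there is therefore a constant $K$ such that

$$|\rho^k(w)|\le K|w|\quad\text{and}\quad |E\rho^k(w)|\le K|w|^2\qquad\text{for }|w|\le R. \tag{1}$$

Fix $T>0$. A *path* is a right continuous function $z:[0,T]\to\mathbf R^n$ with left limits, and $\|z\|=\sup_{t\le T}|z_t|$. We write $Z^\alpha\Rightarrow Z$ if $EF(Z^\alpha)\to EF(Z)$ as $\alpha\downarrow0$, for every bounded real function $F$ on paths that is Lipschitz for $\|\cdot\|$. The Skorokhod distance is at most the uniform distance, so this implies the usual weak convergence in Skorokhod space. Each process below either is continuous or has finitely many possible paths, so the expectations are well defined.

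## 3 The multivariate Ornstein Uhlenbeck process

Let $B$ be standard Brownian motion in $\mathbf R^n$. The O-U process is given by $dX_t=-HX_t\,dt+\Sigma^{1/2}dB_t$ and $X_0=0$, which means

$$X_t+H\int_0^tX_s\,ds=\Sigma^{1/2}B_t.$$

Such equations can be solved path by path. Suppose two paths satisfy $g_t+H\int_0^tg_s\,ds=z_t$. Then $e^{tH}\int_0^tg_s\,ds$ has derivative $e^{tH}z_t$ almost everywhere. Integrating and substituting back gives $g=\Gamma z$, where

$$(\Gamma z)_t=z_t-\int_0^tHe^{-(t-s)H}z_s\,ds.$$

In particular, $X=\Gamma(\Sigma^{1/2}B)$.

The map $\Gamma$ is linear. With $L=1+\int_0^T|H|e^{s|H|}ds$, the triangle inequality gives

$$|(\Gamma z)_t|\le L\sup_{s\le t}|z_s|. \tag{2}$$

For a random path, the triangle inequality in mean square shows that (2) also holds with the norm $(E|\cdot|^2)^{1/2}$ in place of $|\cdot|$ on both sides.

## 4 Transformation

For $t\in[0,T]$ and $k=\lfloor t/\alpha\rfloor$, define the rescaled learning process and a random walk by

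$$v^\alpha_t=\alpha^{-1/2}w_k=-\sqrt\alpha\sum_{j<k}\phi^j(w_j),\qquad W^\alpha_t=-\sqrt\alpha\sum_{j<k}\phi^j(0).$$

Donsker's theorem [13, Section 4.3] says that if $\xi_j$ are bounded iid vectors with mean zero and covariance $\Sigma$, then the linear interpolation of $k\alpha\mapsto\sqrt\alpha\sum_{j<k}\xi_j$ converges weakly to $\Sigma^{1/2}B$ in $C([0,T],\mathbf R^n)$. Interpolation changes $W^\alpha$ by $O(\sqrt\alpha)$ uniformly, so

$$W^\alpha\Rightarrow\Sigma^{1/2}B. \tag{3}$$

Let $b=\max_i|\nabla Err(i,0)|$. The walk has at most $T/\alpha$ independent centered steps, each of length at most $b\sqrt\alpha$. Hence

$$|W^\alpha_t|\le bT/\sqrt\alpha\quad\text{and}\quad E|W^\alpha_t|^2\le b^2T. \tag{4}$$

We measure how far $v^\alpha$ is from solving the O-U equation driven by $W^\alpha$ through the *defect*

$$\Delta^\alpha_t=v^\alpha_t+H\int_0^tv^\alpha_s\,ds-W^\alpha_t.$$

By Section 3,

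$$v^\alpha=\Gamma W^\alpha+\Gamma\Delta^\alpha. \tag{5}$$

Since $v^\alpha$ is a step function, its integral up to $t$ is $\sqrt\alpha\,\big(\sum_{j<k}w_j+(t/\alpha-k)w_k\big)$. Therefore

$$\Delta^\alpha_t=\sqrt\alpha\,\Big((t/\alpha-k)Hw_k-\sum_{j<k}\rho^j(w_j)\Big),\qquad k=\lfloor t/\alpha\rfloor. \tag{6}$$

## 5 Main result

It remains to show that the defect is small.

**LEMMA 1** *There is a constant $C$ such that $P(\|\Delta^\alpha\|>\epsilon)\le C\sqrt\alpha/\epsilon$ for all $\alpha,\epsilon\in(0,1]$.*

**Proof:**

Let $\tau$ be the first $t\in[0,T]$ with $|\Delta^\alpha_t|\ge\epsilon$, and let $\tau=T$ if there is none. By right continuity, $\|\Delta^\alpha\|>\epsilon$ implies $|\Delta^\alpha_\tau|\ge\epsilon$. By Markov's inequality, it is enough to prove $E|\Delta^\alpha_\tau|\le C\sqrt\alpha$.

Put $u_j=w_j$ if $j\alpha<\tau$, and $u_j=0$ otherwise. The defect on $[0,j\alpha]$ determines whether $j\alpha<\tau$, so $u_j$ is a function of $I_0,\dots,I_{j-1}$.

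Before time $\tau$ the defect is smaller than $1$. Thus (5) and (2) give

$$|u_j|\le\sqrt\alpha\,\big(|(\Gamma W^\alpha)_{j\alpha}|+L\big)\qquad\text{for }j<T/\alpha.$$

There are at most $(T+1)/\alpha$ such indices, and all later $u_j$ vanish. Inserting the two bounds (4) into the two forms of (2), we get

$$|u_j|\le R:=L(bT+1),\qquad \sum_jE|u_j|^2\le Q:=(T+1)L^2(b\sqrt T+1)^2.$$

Take $K$ from (1) for this $R$. None of $R,Q,K$ depends on $\alpha$ or $\epsilon$.

Let $S=\sum_j\rho^j(u_j)$ and $\mu_j=E[\rho^j(u_j)\mid I_0,\dots,I_{j-1}]$. Since $I_j$ is independent of the earlier draws, (1) gives $|\mu_j|\le K|u_j|^2$. The terms $\rho^j(u_j)-\mu_j$ are martingale differences, hence orthogonal, and their second moments are at most $E|\rho^j(u_j)|^2\le K^2E|u_j|^2$. So

$$E|S|\le\sum_jE|\mu_j|+\Big(\sum_jE|\rho^j(u_j)-\mu_j|^2\Big)^{1/2}\le KQ+K\sqrt Q.$$

Finally, let $k=\lfloor\tau/\alpha\rfloor$. We have $u_j=w_j$ for $j<k$ and $u_j=0$ for $j>k$, while $u_k=w_k$ unless $\tau/\alpha-k=0$. At time $\tau$, formula (6) therefore reads

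$$\Delta^\alpha_\tau=\sqrt\alpha\,\big((\tau/\alpha-k)Hu_k+\rho^k(u_k)-S\big).$$

This gives $E|\Delta^\alpha_\tau|\le C\sqrt\alpha$ with $C=|H|R+KR+KQ+K\sqrt Q$. ∎

**THEOREM 1** *For every $T>0$, we have $v^\alpha\Rightarrow X$ on $[0,T]$ as $\alpha\downarrow0$. In particular, $v^\alpha$ converges weakly to $X$ in the Skorokhod space $D([0,T],\mathbf R^n)$.*

**Proof:**

Let $F$ be bounded and Lipschitz. By (5), (2) and the lemma,

$$\|v^\alpha-\Gamma W^\alpha\|\le L\|\Delta^\alpha\|\to0\quad\text{in probability},$$

so $EF(v^\alpha)-EF(\Gamma W^\alpha)\to0$. By (2), the function $F\circ\Gamma$ is also bounded and Lipschitz. Hence (3) gives

$$EF(\Gamma W^\alpha)\to EF\big(\Gamma(\Sigma^{1/2}B)\big)=EF(X).$$

It follows that $EF(v^\alpha)\to EF(X)$. ∎
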